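# Operators with few terms, the semidefinite cone and the complexity of copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how many terms an operator on symmetric matrices needs before its copositivity with respect to the positive semidefinite cone becomes hard to test. Fix $k,l$ and consider operators with $k$ terms $apa$ and $l$ terms $-cpc$, all coefficients being symmetric. For rational data, copositivity is decidable in polynomial time if $\min\{k,l\}\le 1$, and is complete for the universal theory of the reals otherwise. With nonsymmetric coefficients, the same completeness holds for the single inequality $\operatorname{tr}(upvp)\ge0$ for all $p\succeq 0$. In both hard families it is also NP-hard to approximate the minimum over positive semidefinite matrices of unit norm within some absolute constant, even when the coefficients have spectral norm at most one.

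**Keywords** Copositivity · Positive semidefinite cone · Generalized Lyapunov operator · Universal theory of the reals

**Mathematics Subject Classification** 90C26 · 90C60 · 15B48

## 1 Introduction

We study copositivity, with respect to the positive semidefinite cone, of operators given by a short formula. Ferreira, Gao, Németh and Rigó [1] proposed to test copositivity by a gradient projection method on the sphere, restarted from several points. On the semidefinite cone they tried two operators, $p\mapsto apa$ and $p\mapsto ap+pa$, with $a$ symmetric [1, Examples 14 and 15]. Both have a quadratic form of the shape $\operatorname{tr}(upvp)$, and both can be settled by hand. This suggests two questions. Can one decide efficiently whether $\operatorname{tr}(upvp)\geq0$ for all $p\succeq0$? And how many operators of these two kinds can be combined before the test becomes hard?

For the nonnegative orthant, Murty and Kabadi [2] proved that copositivity is co-NP-complete. Chen and Xia [3] showed that this holds already with two negative eigenvalues, whereas one negative eigenvalue is tractable. Loewy and Schneider [4] characterized copositivity for the Lorentz cone. For the semidefinite cone, Lyapunov and Stein operators, and more generally Z-transformations, have been studied in complementarity theory [5–7]. Orlitzky [8] extended Gaddum's test to symmetric cones, and Huang and Xie [9] gave a test for the semidefinite cone that always terminates.

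The closest hardness results concern polynomials. Schaefer and Štefankovič [10] and Bläser, Dutta and Jindal [11] proved that nonnegativity of quartics, and even of biquadratic forms, is complete for $\forall\mathbb R$, the class of the universal theory of the reals. However, an operator with boundedly many terms restricts on rank-one matrices to a polynomial in boundedly many quadratic forms. Nonnegativity of such a polynomial is decidable in polynomial time, by a theorem of Grigoriev and Pasechnik [12]. Any hardness for short operators must therefore come from matrices of higher rank. We are not aware of an earlier hardness result for copositivity with a bounded number of terms.

In this paper we answer both questions. With symmetric coefficients and fixed numbers $k$ of positive and $l$ of negative terms, copositivity is decidable in polynomial time when $\min\{k,l\}\le1$. This covers all such operators with three terms. It is $\forall\mathbb R$-complete in all other cases, and already for

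$$p\mapsto apa-cpc+bp+pb,\qquad a,b,c \text{ symmetric}. \tag{1}$$

It is also $\forall\mathbb R$-complete for the generalized Lyapunov operators

$$p\mapsto \tfrac12\,(upv+v^\top pu^\top), \qquad u,v\text{ square}, \tag{2}$$

whose quadratic form is $\operatorname{tr}(upvp)$.

Two further results bear on numerical methods. First, both families contain noncopositive operators for which every rational refuting matrix has $2^{\Omega(N)}$ bits, although the input has size polynomial in $N$. Second, with coefficients of spectral norm at most one, it is NP-hard to detect even a violation of constant size.

Section 2 treats the tractable operators. Section 3 contains the main construction, which compresses an arbitrary operator into one of the shapes (1) and (2). It is applied to exact testing in Sect. 4 and to approximate testing in Sect. 5. Special cases are worked out in Sect. 6, and Sect. 7 concludes.

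### 1.1 Notations

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ its positive semidefinite cone. We write $\langle x,y\rangle=\operatorname{tr}(x^\top y)$, $\|\cdot\|$ for the associated norm, and $\|\cdot\|_2$ for the spectral norm. For a square matrix $a$ put

$$Q_a(p):=\operatorname{tr}(apa^\top p).$$

Then $|Q_a(p)|\le\|a\|_2^2\|p\|^2$, and $Q_a(p)=\|p^{1/2}ap^{1/2}\|^2$ if $p\succeq0$.

We describe an operator $A$ on $\mathcal S^n$ by its quadratic form $f(p)=\langle Ap,p\rangle$ and set

$$\mu(f):=\min\{f(p):\ p\in\mathcal S^n_+,\ \|p\|=1\}.$$

The form is *copositive* if $\mu(f)\ge0$. All computational inputs are rational and encoded in binary. The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to deciding a universal sentence over the reals. It contains co-NP, and the complements of its problems form the class $\exists\mathbb R$. Copositivity belongs to $\forall\mathbb R$, since it states that $f(gg^\top)\geq 0$ for all square $g$.

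## 2 Operators with symmetric coefficients

In this section we show that the numbers of positive and negative terms are invariants of a form, and we settle the cases in which one of them is at most one. The first statement is a real counterpart of Hill's representation of Hermitian-preserving maps [13].

**Proposition 1** *The linear map $\Phi$ that sends $\langle a,p\rangle\langle b,p\rangle$ to $\operatorname{tr}(apbp)$, for $a,b\in\mathcal S^n$, is a bijection of the space of quadratic forms on $\mathcal S^n$.*

**Proof** The map is well defined because $\operatorname{tr}(apbp)$ is bilinear and symmetric in $(a,b)$. Let $\varphi=\sum_i\pm\langle a_i,\cdot\rangle^2$ satisfy $\Phi\varphi=0$. Evaluating the bilinear form of $\Phi\varphi$ at $(xx^\top,yy^\top)$ gives $\sum_i\pm(x^\top a_iy)^2=0$. With $x=s+t$ and $y=s-t$, this reads $\varphi(ss^\top-tt^\top)=0$ for all vectors $s,t$. Hence the bilinear form of $\varphi$ vanishes at all pairs $(ss^\top,tt^\top)$, and $\varphi=0$. □

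**Definition 1** The *type* of $f$ is the pair $(k,l)$ of the numbers of positive and negative squares of $\Phi^{-1}f$. Types are compared componentwise.

Thus $f$ has type $(k,l)$ exactly when

$$f=\sum_{i=1}^kQ_{a_i}-\sum_{j=1}^lQ_{c_j} \tag{3}$$

with linearly independent $a_1,\dots,a_k,c_1,\dots,c_l\in\mathcal S^n$. Without independence, (3) has type at most $(k,l)$.

**Theorem 2** *If $f$ has type $(k,l)$ with $l\le1$, then $f$ is copositive if and only if $f(xx^\top)\ge0$ for all $x\in\mathbb R^n$.*

**Proof** Necessity is clear. Write $f=\sum_iQ_{a_i}-Q_c$, possibly with $c=0$, and let $p=gg^\top$. Multiplying $g$ on the right by an orthogonal matrix, we may assume that $g^\top cg$ is diagonal. If $g_s$ are the columns of $g$, then

$$f(p)=\sum_i\|g^\top a_ig\|^2-\sum_s(g_s^\top cg_s)^2\ge\sum_sf(g_sg_s^\top).\qquad\square$$

The next proof reduces to a Z-transformation and then applies the usual Perron–Frobenius argument; compare [6, 7].

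**Theorem 3** *If $f$ has type $(k,l)$ with $k\le1\le l$, then $f$ is copositive if and only if $f\ge0$ on all of $\mathcal S^n$.*

**Proof** If $k=0$, then $f$ is negative at some $xx^\top$, so both properties fail. Let $f=Q_a-\sum_jQ_{c_j}$ be copositive, with independent coefficients. Rank-one matrices give $|x^\top c_jx|\le|x^\top ax|$ for all $x$.

Suppose that $a$ is indefinite, and take any $x,y$ with $x^\top ax>0>y^\top ay$. On the plane spanned by $x$ and $y$, the form of $a$ vanishes on two distinct lines. So does the form of $c_1$, and hence the two are proportional on this plane. It follows that $x^\top c_1x/x^\top ax$ is constant wherever it is defined. Thus $c_1$ is a multiple of $a$, a contradiction.

After replacing $a$ by $-a$ if necessary, we therefore have

$$-a\preceq c_j\preceq a. \tag{4}$$

Consequently $c_j=a^{1/2}d_ja^{1/2}$ with $d_j\in\mathcal S^n$. Given $p\in\mathcal S^n$, split $y=a^{1/2}pa^{1/2}$ into its positive and negative parts, $y=y_+-y_-$. Their ranges lie in the range of $a$, so $y_++y_-=a^{1/2}p'a^{1/2}$ for some $p'\succeq0$. Since $f(p)=\|y\|^2-\sum_jQ_{d_j}(y)$, we obtain

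$$f(p)=f(p')+4\sum_j\operatorname{tr}(d_jy_+d_jy_-)\ge0.$$

The converse is clear. □

**Corollary 1** *Copositivity is decidable in polynomial time for forms of type $(k,l)$ with $k\le1$ and arbitrary $l$. The same holds for $l\le1$ and $k$ bounded by a constant.*

**Proof** Rational linear algebra gives the type, together with an expression $f=\sum_{i\le k+l}\delta_iQ_{a_i}$ with rational $\delta_i$ and $a_i$. If $l=0$, then $f$ is copositive. If $k\le1\le l$, Theorem 3 applies.

If $l=1$, then by Theorem 2 the form fails to be copositive exactly when $1+\sum_i\delta_i(x^\top a_ix)^2=0$ has a real solution. By [12], one can decide in polynomial time whether a rational polynomial of fixed degree, evaluated at a fixed number of rational quadratic polynomials, has a real zero. □

**Example 1** On $\mathcal S^2$ let $c_1=\operatorname{diag}(1,-1)$ and $c_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $Q_I-Q_{c_1}-Q_{c_2}=-2\det$. This form has type $(1,2)$ and vanishes on rank-one matrices, but it is not copositive. Its negative has type $(2,1)$ and is copositive but indefinite. So the bounds $l\le 1$ and $k\le 1$ in Theorems 2 and 3 are sharp.

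## 3 Compression of an operator

In this section we simulate any form by a very short form on a larger space.

### 3.1 Basic results

**Definition 2** Let $\omega\in\{1,-1\}$. A form is *$\omega$-reduced* if it is given as

$$F(p)=Q_a(p)-Q_c(p)+2\operatorname{tr}(bp^2),\qquad a^\top=\omega a,\quad c^\top=\omega c,\quad b=b^\top\succ0. \tag{5}$$

**Lemma 1** *A $1$-reduced form is the form of the operator (1) and has type at most $(2,2)$. A $(-1)$-reduced form equals $\operatorname{tr}(upvp)$ with*

$$u=2b+a+c,\qquad v=I-a+c.$$

*These $u$ and $v$ have positive definite symmetric parts.*

**Proof** For $\omega=1$, use $2\operatorname{tr}(bp^2)=\frac12(Q_{b+I}-Q_{b-I})(p)$. For $\omega=-1$, note that $\operatorname{tr}(xpyp)=0$ when $x$ is symmetric and $y$ is skew-symmetric. Hence

$$\operatorname{tr}(upvp)=2\operatorname{tr}(bp^2)+\operatorname{tr}\big((a+c)p(a-c)^\top p\big)=F(p).\qquad\square$$

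We also need a standard penalty estimate.

**Lemma 2** *Let $g$ be a quadratic form with $|g|\le\Lambda\|\cdot\|^2$, and let $|\nu|\le\Lambda$ and $0<\delta\le\Lambda$. If $p=P+\Delta$ and $g(P)\ge\nu\|P\|^2$, then*

$$g(p)+12\Lambda^2\delta^{-1}\|\Delta\|^2\ge(\nu-\delta)\|p\|^2.$$

**Proof** The form $g-(\nu-\delta)\|\cdot\|^2$ has norm at most $3\Lambda$. Its value at $p$ is therefore at least

$$\delta\|P\|^2-6\Lambda\|P\|\|\Delta\|-3\Lambda\|\Delta\|^2\ge-(9\Lambda^2/\delta+3\Lambda)\|\Delta\|^2.\qquad\square$$

### 3.2 A penalty with a prescribed kernel

**Lemma 3** *Let $r\ge1$ and $\omega=\pm1$. In time polynomial in $r$ one can compute a rational $\kappa>0$ and rational matrices $H,D,E,G_1,\dots,G_r$ of order $m\le2r+2$ with the following properties:*

1. *$H$ and $D$ are symmetric positive definite, $E^\top=\omega E$ and $G_i^\top=\omega G_i$;*
2. *$G_iHE=0$ and $\langle G_i,HG_jH\rangle=\delta_{ij}$;*
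3. *the self-adjoint operator $L(X)=DX+XD-EXE^\top$ on $\mathbb R^{m\times m}$ satisfies $L(H)=0$, and $\langle L(X),X\rangle\ge\kappa\|X\|^2$ whenever $\langle X,H\rangle=0$.*

**Proof** Index rows and columns by $i,j\in\{r+1,\dots,2r+1\}$. Let $\mathbf 1$ be the all-ones vector and put

$$H_0=\Big(\frac1{i+j}\Big)_{i,j},\qquad D_0=\operatorname{diag}(i),\qquad\sigma=\mathbf 1^\top H_0\mathbf 1.$$

The matrix $H_0$ is positive definite, being the Gram matrix of the real functions $t\mapsto\exp(-jt)$ on $(0,\infty)$. The Gram–Schmidt process gives a rational $H_0$-orthogonal basis $\mathbf 1,w_1,\dots,w_r$. Put $G_s^0=w_sw_s^\top/(w_s^\top H_0w_s)$.

For $\omega=1$ take $H=H_0$, $D=\sigma D_0$, $E=\mathbf 1\mathbf 1^\top$ and $G_s=G_s^0$. Items 1 and 2 are immediate. By the Cauchy–Schwarz inequality,

$$\langle L(X),X\rangle=\sigma\sum_{i,j}(i+j)X_{ij}^2-\Big(\sum_{i,j}X_{ij}\Big)^2\ge0,$$

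with equality exactly when $X\in\mathbb RH$.

For $\omega=-1$ let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and take

$$H=\operatorname{diag}(H_0,\tfrac12H_0),\quad D=\tfrac\sigma2\operatorname{diag}(D_0,4D_0),\quad E=J\otimes\mathbf 1\mathbf 1^\top,\quad G_s=J\otimes G_s^0.$$

Items 1 and 2 again hold, since $\operatorname{diag}(1,\frac12)J\operatorname{diag}(1,\frac12)=\frac12J$ and $\|J\|^2=2$.

Let $\xi_{11},\xi_{12},\xi_{21},\xi_{22}$ be the sums of the entries in the four blocks of $X$. Then $\langle EXE^\top,X\rangle=2\xi_{11}\xi_{22}-2\xi_{12}\xi_{21}$. Put $\sigma'=\sum_{i,j}2/(i+4j)$. Since $i<2j$ for all our indices, $\sigma'<\sigma$. The Cauchy–Schwarz inequality in each block gives

$$\langle DX+XD,X\rangle\ge\tfrac12\xi_{11}^2+2\xi_{22}^2+\frac\sigma{\sigma'}(\xi_{12}^2+\xi_{21}^2).$$

Hence

$$\langle L(X),X\rangle\ge\tfrac12(\xi_{11}-2\xi_{22})^2+\Big(\frac\sigma{\sigma'}-1\Big)(\xi_{12}^2+\xi_{21}^2)\ge0.$$

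The left side vanishes exactly when the off-diagonal blocks are zero, the diagonal blocks are multiples of $H_0$, and $\xi_{11}=2\xi_{22}$. This means $X\in\mathbb RH$.

In both cases $L$ is positive semidefinite with kernel $\mathbb RH$. Thus $L'=L+\langle H,\cdot\rangle H$ is positive definite, and we may take $\kappa=1/\operatorname{tr}\big((L')^{-1}\big)$. □

### 3.3 The compression theorem

Fix the data of Lemma 3. Regard $p\in\mathcal S^{mn}$ as an array of $n\times n$ blocks $p_{ij}$ and put

$$q=\|H\|^{-2}\sum_{i,j}H_{ij}p_{ij},\qquad P=H\otimes q,\qquad\Delta=p-P. \tag{6}$$

Then $P$ is the orthogonal projection of $p$ onto $H\otimes\mathbb R^{n\times n}$. If $p\succeq0$ then $q\succeq0$, because $x^\top qx=\|H\|^{-2}\langle H\otimes xx^\top,p\rangle$.

Let $f=\sum_{i=1}^r(Q_{a_i}-Q_{c_i})$ with $a_i,c_i\in\mathcal S^n$, some of which may be zero. Define

$$a=\sum_iG_i\otimes a_i,\qquad\hat c=\sum_iG_i\otimes c_i,\qquad g=Q_a-Q_{\hat c}.$$

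Adding the penalty $L$ to $g$ would cost one more negative term. The next lemma shows that this term can be merged with $Q_{\hat c}$.

**Lemma 4** *Let $T>0$ and $t\ge1$ satisfy $\kappa t\ge T+2\|\hat c\|_2\|E\|_2$. Let $F$ be the $\omega$-reduced form (5) with $a$ as above and*

$$c=\hat c+tE\otimes I,\qquad b=t^2D\otimes I.$$

*Then, in the notation (6),*

$$F(P)=g(P)=f(q),\qquad F(p)\ge g(p)+T\|\Delta\|^2.$$

**Proof** By item 2 of Lemma 3,

$$Q_a(P)=\sum_{i,j}\langle G_j,HG_iH\rangle\operatorname{tr}(a_iqa_jq)=\sum_iQ_{a_i}(q).$$

The same computation applies to $\hat c$, so $g(P)=f(q)$. With $\bar E=E\otimes I$ we have

$$F(p)-g(p)=t^2\langle(L\otimes\mathrm{id})p,p\rangle-2t\operatorname{tr}(\hat c\,p\,\bar E^\top p).$$

Items 1 and 2 give $\hat cP\bar E^\top=0$ and $\bar E^\top P\hat c=0$. Item 3 gives $(L\otimes\mathrm{id})P=0$. So $p$ may be replaced by $\Delta$ throughout the right side. That side vanishes when $\Delta=0$, and in general it is at least

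$$t\big(\kappa t-2\|\hat c\|_2\|E\|_2\big)\|\Delta\|^2\ge T\|\Delta\|^2.\qquad\square$$

**Theorem 4** *Let $\omega=\pm1$, and let $R>0$ and $\delta\in(0,1]$ be rational. Let $f=\sum_{i=1}^r(Q_{a_i}-Q_{c_i})$, where $a_i,c_i\in\mathcal S^n$ are rational with spectral norm at most $R$. With $m$ and $H$ as in Lemma 3, one can compute in polynomial time an $\omega$-reduced form $F$ on $\mathcal S^{mn}$ such that*

$$\frac{\mu(f)}{\|H\|^2}-\delta\le\mu(F)\le\frac{\mu(f)}{\|H\|^2}.$$

*The spectral norms of its coefficients are bounded in terms of $r$, $R$ and $\delta$ only.*

**Proof** From $R$ and the $G_i$ we compute rational bounds for $\|a\|_2$ and $\|\hat c\|_2$. They give a rational $\Lambda\ge1$ with $|g|\le\Lambda\|\cdot\|^2$. Apply Lemma 4 with $T=12\Lambda^2/\delta$, choosing $t$ from the same bounds.

The number $\nu=\mu(f)/\|H\|^2$ is the minimum of both $g$ and $F$ over the unit-norm matrices $H\otimes q$ with $q\succeq0$. This gives $\mu(F)\le\nu$ and $|\nu|\le\Lambda$. For $p\succeq0$ we have $g(P)\ge\nu\|P\|^2$, so Lemmas 2 and 4 give $F(p)\ge(\nu-\delta)\|p\|^2$. □

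## 4 Exact testing of copositivity

The additive error in Theorem 4 is too large for an exact reduction. In this section we remove it for the forms that encode quadratic equations.

### 4.1 Encoding quadratic equations

**Lemma 5** *Given $\omega=\pm1$ and rational $a_1,\dots,a_r\in\mathcal S^n$, one can compute in polynomial time an $\omega$-reduced form $F$ with the following properties:*

1. *If some $x$ with $x_n\ne0$ satisfies $x^\top a_ix=0$ for all $i$, then $\mu(F)<0$.*
2. *If $\tau\ge0$ and $x_n^2\le\max_i|x^\top a_ix|+\tau\|x\|^2$ for all $x$, then $\mu(F)\ge-\tau^2$.*

**Proof** Compute a rational $B\ge1$ that bounds $\|H\|_2$, $1/\|H\|$, $\|a\|_2$, and all $\|G_i\|$ and $\|a_i\|_2$. Let $e$ be the last coordinate vector of $\mathbb R^n$ and put $\eta=1/(8nB^5)$. Apply Lemma 4 with $T=1$, $c_1=\eta ee^\top$ and $c_i=0$ for $i>1$. Item 1 follows from $F(H\otimes xx^\top)=-\eta^2x_n^4$.

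For item 2, let $p\succeq0$, and put $\alpha=Q_a(p)^{1/2}$ and $d=\|\Delta\|$. We claim that every unit eigenvector $x$ of $q$, with eigenvalue $\lambda\geq 0$, satisfies

$$\lambda\,|x^\top a_ix|\le3B^3(\alpha+d),\qquad i=1,\dots,r. \tag{7}$$

This is clear if $\lambda\le d$, so assume $\lambda>d$. The matrix $V=I_m\otimes x$ has orthonormal columns, and $PV=\lambda VH$. Hence

$$V^\top PaPV=\lambda^2\sum_j(x^\top a_jx)\,HG_jH.$$

Taking the inner product with $G_i$ gives $\lambda^2|x^\top a_ix|\le B\|V^\top PaPV\|$. Moreover,

$$\|V^\top papV\|\le\|p^{1/2}V\|_2^2\,\|p^{1/2}ap^{1/2}\|\le(B\lambda+d)\alpha,$$

$$\|V^\top(pap-PaP)V\|\le2B^2\lambda d+Bd^2.$$

Combining these three inequalities and dividing by $\lambda>d$ proves (7).

Now apply the hypothesis of item 2 to an orthonormal eigenbasis of $q$, and sum with the eigenvalues as weights. By (7),

$$q_{nn}\le3nB^3(\alpha+d)+\tau\operatorname{tr}q.$$

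Also $\operatorname{tr}q\le\sqrt n\,\|q\|\le\sqrt n\,B\|p\|$.

With $U=I_m\otimes e$ we have $\hat c=\eta UG_1U^\top$ and $U^\top pU=q_{nn}H+U^\top\Delta U$. Therefore

$$Q_{\hat c}(p)^{1/2}\le\eta B\|U^\top pU\|_2\le\eta B^2(q_{nn}+d)\le\tfrac12(\alpha+d)+\tfrac12\tau\|p\|.$$

Squaring gives $Q_{\hat c}(p)\le\alpha^2+d^2+\tau^2\|p\|^2$. By Lemma 4,

$$F(p)\ge\alpha^2-Q_{\hat c}(p)+d^2\ge-\tau^2\|p\|^2.\qquad\square$$

The next lemma produces a very small variable by repeated squaring. We take this idea from [10, 11].

Let $h_1,\dots,h_k$ be quadratic forms in $\xi\in\mathbb R^s$, where $k=0$ is allowed. Let $N\ge1$ and $\tau_j=2^{-2^j}$. In the variables $x=(\xi,w,y_0,\dots,y_N)$ consider the quadratic forms

$$\begin{gathered}h_i(\xi)\ \ (1\le i\le k),\qquad y_0^2-\|\xi\|^2,\qquad y_0^2-w^2-y_N^2,\\ y_0y_1-\tfrac14y_0^2,\qquad y_0y_{j+1}-y_j^2\ \ (1\le j<N).\end{gathered} \tag{8}$$

Let $\rho(x)$ be the largest of their absolute values.

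**Lemma 6** *The following statements hold:*

1. *If the $h_i$ have a common nonzero real zero, then the forms (8) have a common zero with $y_N\ne0$.*
2. *For all $x$, we have $y_N^2\le101\rho(x)+\tau_N^2\|x\|^2$.*
3. *If $\max_i|h_i(\xi)|\ge\tau_N\|\xi\|^2$ for all $\xi$, then $y_N^2\le101\rho(x)$ for all $x$.*

**Proof** For item 1, take a common zero $\xi$ of unit norm, $y_0=1$, $y_j=\tau_j$ for $j\geq1$, and $w=(1-\tau_N^2)^{1/2}$.

For items 2 and 3, write $\rho=\rho(x)$. If $y_0^2\le100\rho$, then $y_N^2\le y_0^2+\rho\le101\rho$. Otherwise we may scale $x$ so that $y_0=1$ and $\rho<1/100$. Then $|y_1|\le\frac14+\rho$ and $|y_{j+1}|\le y_j^2+\rho$. Since

$$(\tau_j+3\rho)^2\le\tau_j^2+2\rho\qquad(j\ge1),$$

induction gives $|y_j|\le\tau_j+3\rho$, and then $y_N^2\le\tau_N^2+2\rho$. This proves item 2. Under the hypothesis of item 3 we also have $\rho\ge\tau_N(1-\rho)\ge\tau_N^2$, so $y_N^2\le3\rho$. □

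### 4.2 Completeness

We use two published facts.

**(F1)** It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the closed unit ball [14]; see also [11].

**(F2)** Let an integer quartic in $s\ge2$ variables have coefficients of modulus at most $K$, where $K\ge2s+2$. If it is positive on the unit sphere, then its minimum there is at least $(16K4^s)^{-s8^s}$. This is a special case of the main theorem of [15].

**Theorem 5** *Each of the following problems is $\forall\mathbb R$-complete:*

1. *Given rational $a,b,c\in\mathcal S^n$, decide whether the operator (1) is copositive.*
2. *Given rational $u,v\in\mathbb R^{n\times n}$, decide whether $\operatorname{tr}(upvp)\ge0$ for all $p\succeq0$. This remains true when $u$ and $v$ have positive definite symmetric parts.*

**Proof** Membership was noted in Sect. 1.1. Take an instance of (F1) in variables $\zeta$. Homogenize its polynomials to degree two with a new variable $z$, and append the form $z^2-\|\zeta\|^2-z'^2$, where $z'$ is another new variable. We obtain integer quadratic forms $h_1,\dots,h_k$ that have a common nonzero real zero exactly when the instance is solvable.

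Choose $N$, of polynomial magnitude, so that $k\tau_N^2$ is at most the bound of (F2) for $\sum_ih_i^2$. Apply Lemma 5 to the forms (8) multiplied by $101$.

If the instance is solvable, then item 1 of Lemmas 6 and 5 gives $\mu(F)<0$. If it is not, then (F2) gives $\max_i|h_i(\xi)|\ge\tau_N\|\xi\|^2$. Item 3 of Lemma 6 and item 2 of Lemma 5, with $\tau=0$, then give $\mu(F)\ge0$.

By Lemma 1, the choices $\omega=1$ and $\omega=-1$ prove the two statements. □

Corollary 1, Lemma 1 and Theorem 5 yield the classification by type.

**Corollary 2** *Fix $k,l\ge0$. Copositivity of rational forms of type at most $(k,l)$ is decidable in polynomial time if $\min\{k,l\}\le1$. It is $\forall\mathbb R$-complete if $\min\{k,l\}\ge2$.*

On the nonnegative orthant, a noncopositive matrix always has a rational refutation of polynomial size [2]. The next statement shows, with no complexity assumption, that this fails for our operators.

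**Corollary 3** *For every $N\geq1$, each of the families (1) and (2) contains a rational operator, of bit size polynomial in $N$, whose form satisfies*

$$-2^{-2^N}\le\mu(F)<0.$$

*Every rational $p\succeq0$ with $F(p)<0$ has bit size $2^{\Omega(N)}$.*

**Proof** Take $s=1$ and $k=0$ in (8), multiply the forms by $101$, and apply Lemma 5. Items 1 and 2 of Lemma 6 give $-\tau_N^4\le\mu(F)<0$.

Let $K$ be a common denominator of the coefficients of $F$, with $\log K$ polynomial in $N$. Clearing the denominators of $p$ gives an integer matrix $p'\succeq0$ with $F(p')\le-1/K$. Hence $\|p'\|^2\ge2^{2^N}/K$. On the other hand, $\log\|p'\|$ is at most a constant times the bit size of $p$. □

## 5 Approximate minimization on the sphere

The preceding section relies on extremely small violations of copositivity. In this section we show that violations of constant size are also hard to detect.

### 5.1 Sparse forms on the orthant

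For $M\in\mathcal S^N$ put $\nu(M)=\min\{x^\top Mx:\ x\ge0,\ \|x\|=1\}$. Constant gaps for quadratic forms on nonnegative unit vectors also appear in work on quantum proofs with nonnegative amplitudes [16]. We need a sparse version, which follows from standard tools.

**Lemma 7** *There are an integer $d$ and a rational $\delta\in(0,1)$ for which the following task is NP-hard. Given a rational symmetric $M$ with entries in $[-1,1]$ and at most $d$ nonzero entries per row, distinguish $\nu(M)\le-4\delta$ from $\nu(M)\ge4\delta$.*

**Proof** Feige [17] proved a constant-gap hardness result for 3SAT with five occurrences of each variable. Form a graph with a triangle for each clause, and join contradictory literals. It has maximum degree at most six, and its independence number $\alpha$ is the maximum number of simultaneously satisfiable clauses. Let $N$ be its number of vertices. For some rational $\delta\in(0,1/30)$, it is thus NP-hard to distinguish $\alpha=N/3$ from $\alpha\le(1/3-10\delta)N$.

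Expanders of constant degree can be constructed in polynomial time on any number of vertices [18, Lemma 2.1]. A fixed power of the lazy random walk on such a graph is a rational symmetric stochastic matrix $W$, with boundedly many nonzero entries per row, such that $\|W-\mathbf 1\mathbf 1^\top/N\|_2\le\delta$.

Let $C$ be the adjacency matrix of the first graph and put

$$M=(\tfrac13-5\delta)(I+C)-W.$$

If $\alpha=N/3$, the normalized indicator vector of a maximum independent set gives $\nu(M)\le-4\delta$.

In the other case we use the Motzkin–Straus inequality $(\mathbf 1^\top x)^2\le\alpha\,x^\top(I+C)x$, valid for $x\ge0$ [19]. For nonnegative unit vectors it gives

$$x^\top Mx\ge5\delta\,x^\top(I+C)x-\delta\ge4\delta.\qquad\square$$

### 5.2 Embedding the orthant with boundedly many terms

We now force a matrix to be essentially diagonal, using a fixed number of terms and constants independent of the dimension. Obtaining a spectral gap from the conjugation action of a group is an idea from the theory of dimension expanders and quantum expanders [20, 21].

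**Lemma 8** *There is an absolute constant $\kappa_0>0$ with the following property. Given $N$, one can compute in time polynomial in $N$ a nonzero rational orthogonal projection $\Pi$, of some order $s$, and symmetric permutation matrices $u_1,\dots,u_{15}$ of order $Ns$. With*

$$u_0=I_N\otimes(I-\Pi),\qquad\mathcal Z=\{\operatorname{diag}(x)\otimes\Pi:\ x\in\mathbb R^N\},$$

*the form $\psi=Q_{u_0}+\sum_{i=1}^{15}(Q_I-Q_{u_i})$ vanishes on $\mathcal Z$ and satisfies $\psi(p)\ge\kappa_0\operatorname{dist}(p,\mathcal Z)^2$ for all $p\in\mathcal S^{Ns}$.*

**Proof** Let $\Gamma$ be the group generated by the elementary $3\times3$ matrices $e_{ij}(z)$ with $z\in\mathbb Z[t]$. By the commutator relations, it is generated by the twelve matrices $e_{ij}(1)$ and $e_{ij}(t)$.

Let $\sigma_j\in\mathrm{SL}_3(\mathbb Z)\subset\Gamma$ be diagonal, with $1$ in position $j$ and $-1$ in the other two. Then $\sigma_je_{ij}(z)\sigma_j=e_{ij}(-z)$. So $\Gamma$ is generated by the fifteen involutions $\sigma_j$, $e_{ij}(1)\sigma_j$ and $e_{ij}(t)\sigma_j$. Call them $\gamma_1,\dots,\gamma_{15}$.

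The group $\Gamma$ has Kazhdan's property (T) [22, Theorem 1.1]. Hence there is $\kappa_1>0$ such that, in every finite-dimensional orthogonal representation with fixed subspace $\mathcal F$,

$$\sum_i\|\xi-\gamma_i\xi\|^2\ge\kappa_1\operatorname{dist}(\xi,\mathcal F)^2. \tag{9}$$

Choose a prime $\ell$ with $N\le\ell\le2N$. Let $Y$ be the projective plane over $\mathbb F_\ell$, and put $s=|Y|$ and $\Pi=I-\mathbf 1\mathbf 1^\top/s$. Let $\Gamma$ act on $\{1,\dots,N\}\times Y$, acting on the $j$-th copy of $Y$ through evaluation at $t=j$ modulo $\ell$. The permutation matrices $u_i$ of the involutions $\gamma_i$ are symmetric.

The action on each copy is doubly transitive. For two distinct copies, the Chinese remainder theorem shows that $\Gamma$ maps onto $\mathrm{SL}_3(\mathbb F_\ell)\times\mathrm{SL}_3(\mathbb F_\ell)$, so $\Gamma$ is transitive on their product. A matrix is therefore fixed under conjugation exactly when its off-diagonal blocks are multiples of $\mathbf 1\mathbf 1^\top$ and its diagonal blocks are combinations of $I$ and $\mathbf 1\mathbf 1^\top$. Thus the fixed subspace of $\mathcal S^{Ns}$ is the orthogonal sum

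$$\mathcal F=\mathcal Z\oplus\big(\mathcal S^N\otimes(I-\Pi)\big).$$

The orthogonal projection onto the second summand is $p\mapsto u_0pu_0$. Hence

$$\operatorname{dist}(p,\mathcal Z)^2=\operatorname{dist}(p,\mathcal F)^2+Q_{u_0}(p).$$

Finally, $(Q_I-Q_{u_i})(p)=\frac12\|p-u_ipu_i\|^2$. The claim follows from (9) with $\kappa_0=\min\{1,\kappa_1/2\}$. □

### 5.3 Hardness with a constant gap

**Theorem 6** *There is an absolute constant $\varepsilon>0$ such that it is NP-hard to distinguish $\mu(F)\le-\varepsilon$ from $\mu(F)\ge\varepsilon$. This holds for the forms of each of the families (1) and (2), with rational coefficient matrices of spectral norm at most one.*

**Proof** Take $M$ from Lemma 7, and let $S$ be the $0/1$ matrix of its nonzero positions. In the notation of Lemma 8, put

$$g=Q_{\frac12(M+S)\otimes I}-Q_{\frac12(M-S)\otimes I},$$

so that $g(p)=\operatorname{tr}\big((M\otimes I)p(S\otimes I)p\big)$. Since $\|M\|_2,\|S\|_2\le d$, we have $|g|\le\Lambda\|\cdot\|^2$ and $|\nu(M)|\le\Lambda$ with $\Lambda=d^2$. For $P=\operatorname{diag}(x)\otimes\Pi$,

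$$g(P)=(\operatorname{tr}\Pi)\,x^\top Mx,\qquad\|P\|^2=(\operatorname{tr}\Pi)\|x\|^2.$$

If $P$ is the orthogonal projection of some $p\succeq0$ onto $\mathcal Z$, then $x_j=\langle\Pi,p_{jj}\rangle/\operatorname{tr}\Pi\ge0$.

Fix an integer $T$ with $T^2\kappa_0\ge12\Lambda^2/\delta$, and put $f=g+T^2\psi$. Lemmas 2 and 8 give

$$\nu(M)-\delta\le\mu(f)\le\nu(M).$$

The form $f$ has $17$ positive and $16$ negative terms. Their coefficients are rational and symmetric, with spectral norms bounded by an absolute constant.

Apply Theorem 4 with $r=17$ and accuracy $\delta'=\min\{1,\delta/\|H\|^2\}$. If $\nu(M)\le-4\delta$, then $\mu(F)\le-2\delta'$. If $\nu(M)\ge4\delta$, then $\mu(F)\ge2\delta'$.

By Lemma 1, $F$ is the form of (1) or (2), according to the choice of $\omega$. Its coefficients have spectral norms at most an absolute integer constant $K\ge1$. Dividing $a,c,u,v$ by $K$ and $b$ by $K^2$ divides $F$ by $K^2$. We take for $\varepsilon$ the smaller of the two resulting values of $2\delta'/K^2$. □

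**Corollary 4** *Consider either family in Theorem 6. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, with probability at least $1/2$, a rational $p\succeq0$ with $F(p)<0$ whenever $\mu(F)\le-\varepsilon$.*

**Proof** Such a matrix can be verified in polynomial time. In the reduction above, satisfiable formulas give $\mu(F)\le-\varepsilon$, and the other instances admit no such matrix. □

In particular, the corollary applies to any polynomial-time implementation of the restarted gradient projection method of [1], whatever its starting points and step sizes.

## 6 Special cases

In this section we return to the two test operators of [1] and their nearest relatives.

**Example 2** Let $u,v\in\mathcal S^n$ be nonzero. Then $\operatorname{tr}(upvp)$ is copositive if and only if $u$ is a positive multiple of $v$, or $u$ and $v$ are semidefinite of the same sign.

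Indeed, the case of proportional matrices is immediate. Otherwise the form is $Q_{(u+v)/2}-Q_{(u-v)/2}$, of type $(1,1)$, and necessity follows from (4). Sufficiency follows from $\operatorname{tr}(upvp)=\|u^{1/2}pv^{1/2}\|^2$ for $u,v\succeq0$.

In particular, $p\mapsto apa$ is always copositive, as the computation in [1, Example 14] suggests, and $p\mapsto ap+pa$ is copositive exactly when $a\succeq0$. If only one of $u,v$ is symmetric, the other may be replaced by its symmetric part. So the problem in item 2 of Theorem 5 is easy as soon as one factor is symmetric.

**Example 3** Deleting $a$, $b$ or $c$ from (1) leaves a form of type at most $(1,2)$, $(1,1)$ or $(2,1)$, respectively. Each is tractable by Corollary 1.

The last case has a criterion like that of [4]. For $n\ge3$ and $a,b\in\mathcal S^n$, the operator $p\mapsto apa+bp+pb$ is copositive if and only if

$$2b+2\lambda a-\lambda^2I\succeq0\quad\text{for some }\lambda\in\mathbb R.$$

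Sufficiency follows by writing its form as

$$Q_{a-\lambda I}(p)+\operatorname{tr}\big((2b+2\lambda a-\lambda^2I)p^2\big).$$

For necessity, the set $\{(x^\top ax,x^\top bx):\|x\|=1\}$ is convex by Brickman's theorem [23]. Copositivity makes it disjoint from the open convex set $\{(s,t):s^2+2t<0\}$. A separating line cannot be vertical. Hence the first set lies in a half-plane $\lambda s+t\ge\lambda^2/2$, which is the stated condition.

**Example 4** With $g=(u+v^\top)/2$ and $h=(u-v^\top)/2$ we have $Q_g(p)-Q_h(p)=\operatorname{tr}(upvp)$. Therefore the $\forall\mathbb R$-completeness of Theorem 5 and the gap of Theorem 6 also hold for the generalized Stein operators $p\mapsto gpg^\top-hph^\top$ with arbitrary square $g,h$.

## 7 Conclusions

For symmetric coefficients and a fixed number of terms, copositivity on the positive semidefinite cone is decidable in polynomial time unless there are at least two terms of each sign. From that point on it is $\forall\mathbb R$-complete and hard to approximate. For nonsymmetric coefficients, the single expression $\operatorname{tr}(upvp)$ already has both kinds of hardness. These are worst-case results, and they leave open how the gradient projection method performs on typical short operators. We have also not estimated the constant $\varepsilon$ in Theorem 6.

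## References

1. Ferreira, O.P., Gao, Y., Németh, S.Z., Rigó, P.R.: Gradient projection method on the sphere, complementarity problems and copositivity. J. Glob. Optim. (2024)
2. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
3. Chen, Y., Xia, Y.: Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731 (2026)
4. Loewy, R., Schneider, H.: Positive operators on the $n$-dimensional ice cream cone. J. Math. Anal. Appl. **49**, 375–392 (1975)
5. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. **88**, 575–587 (2000)
6. Gowda, M.S., Tao, J.: Z-transformations on proper and symmetric cones. Math. Program. **117**, 195–221 (2009)
7. Jeyaraman, I., Vetrivel, V.: Jordan quadratic SSM-property and its relation to copositive linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. **433** (2010)
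8. Orlitzky, M.: Gaddum's test for symmetric cones. J. Glob. Optim. (2020). https://doi.org/10.1007/s10898-020-00960-6
9. Huang, L., Xie, L.: A finite-termination algorithm for testing copositivity over the positive semidefinite cone. arXiv:2601.06648 (2026)
10. Schaefer, M., Štefankovič, D.: Beyond the existential theory of the reals. Theory Comput. Syst. **68**, 195–226 (2024)
11. Bläser, M., Dutta, S., Jindal, G.: Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704 (2025)
12. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. **14**, 20–52 (2005)
13. Hill, R.D.: Linear transformations which preserve Hermitian matrices. Linear Algebra Appl. **6**, 257–262 (1973)
14. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
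15. Jeronimo, G., Perrucci, D., Tsigaridas, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. **23**, 241–255 (2013)
16. Bassirian, R., Fefferman, B., Marwaha, K.: Quantum Merlin–Arthur and proofs without relative phase. In: Innovations in Theoretical Computer Science (2024)
17. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**, 634–652 (1998)
18. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), Article 12 (2007)
19. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
20. Lubotzky, A., Zelmanov, E.: Dimension expanders. J. Algebra **319**, 730–738 (2008)
21. Harrow, A.W.: Quantum expanders from any classical Cayley graph expander. Quantum Inf. Comput. **8**, 715–721 (2008)
22. Ershov, M., Jaikin-Zapirain, A.: Property (T) for noncommutative universal lattices. Invent. Math. **179**, 303–347 (2010)
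23. Brickman, L.: On the field of values of a matrix. Proc. Am. Math. Soc. **12**, 61–66 (1961)
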